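# Exact Gain–Delay Margin of Integrator Consensus with Non-Commuting Topologies and Short Dwell-Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocol $\dot x(t)=-L(t)x(t-d(t))$ is studied on uniformly connected undirected networks of arbitrary size, with Laplacian eigenvalues at most $\beta$ and delay at most $h$. If the Laplacians commute, the network reduces to a scalar LPV system, and $\beta h<3/2$ ensures consensus. Without commutativity, the exact margin for $\beta h$ is found in two cases: constant delay with switching at multiples of any $T_D\le h$, and arbitrary time-varying delay with a minimum dwell-time $T_D$ sufficiently small relative to $h$. In both cases it is the reciprocal of the Perron eigenvalue of an explicit kernel, and it equals $m\ln\frac{2m+1}{2m-1}$ when $h/T_D$ is an integer $m$. For $T_D\le h$ and constant delay, the same number is the exact limit, on the scalar LPV system, of clock-dependent Lyapunov–Krasovskii functionals with termwise jump conditions.

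## 1. Introduction

LPV systems with piecewise constant parameters model plants whose operating conditions change abruptly and then persist; see Briat (2015). Zakwan and Ahmed (2020) treat such systems under a time-varying delay by means of clock-dependent Lyapunov–Krasovskii functionals. They apply their conditions to consensus over a switching topology. Their Laplacians commute, so that each eigenvalue can be regarded as a piecewise constant parameter. In all three of their examples, the dwell-time $T_D$ is shorter than the delay bound $h$.

For the simplest instance of that network model, delayed single integrators, two extremes are well understood. Let $\beta$ bound the Laplacian eigenvalues. On a fixed graph, the margin for $\beta h$ is $\pi/2$ under constant delay (Olfati-Saber and Murray, 2004) and $3/2$ under time-varying delay (Bliman and Ferrari-Trecate, 2008). By Myshkis' theorem, $\beta h<3/2$ also suffices for switching among commuting Laplacians; see Yorke (1970) and Stavroulakis and Braverman (2021). Under unrestricted switching, sufficient conditions come from LMIs (Sun et al., 2008) and from absolute stability theory (Proskurnikov, 2013), and the standard functional gives $\beta h<1$. We know of no exact margin for non-commuting topologies with a positive dwell-time.

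The aim of this paper is to compute that margin, and thereby to measure how far the approach of Zakwan and Ahmed (2020) can be improved. We obtain an explicit function $a(T)$ of $T=T_D/h\in(0,1]$, with $a(1)=\ln3$ and $a(T)=1+T^2/12+O(T^3)$. It is the exact margin for constant dwell-time and constant delay. For small $T$, it remains exact under minimum dwell-time and arbitrary time-varying delay. There are two consequences. First, commutativity cannot be dropped: three agents can diverge while the scalar LPV system is stable under arbitrary switching. Second, as long as the jump conditions compare the weights of the functional term by term, no sharper integral inequality can certify that scalar system beyond $a(T)$.

The worst networks are round-robin pairings. To match them, we build a functional that need only decrease across a whole dwell interval, as in Geromel and Colaneri (2006), and verify this by the classical Schur test. For minimum dwell-time we use a second-order estimate for products of contractions, familiar from the quantum Zeno effect (Misra and Sudarshan, 1977). The general link between non-commuting substitutions and common quadratic norms is known in operator space theory; see Shalit and Shamovich (2025).

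Section 2 gives the counterexample, the matching functional, and the limit of termwise jump conditions. Section 3 treats minimum dwell-time and time-varying delay. Section 4 contains examples, and Section 5 states what remains open.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $x_t(\theta)=x(t+\theta)$. The inner product and norm of $\mathcal L_2(\mathbb R)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Stability analysis under constant dwell-time and constant delay

### 2.1 Preliminaries

We consider the network

$$
\Sigma_n:\qquad \dot x(t)=-L(t)x(t-d(t)),\qquad x(t)\in\mathbb R^N, \tag{1}
$$

with a continuous initial function and a measurable delay $d(t)\in[0,h]$. The matrix $L(t)$ is the Laplacian of an undirected graph with nonnegative weights. It is constant between instants $0=t_0<t_1<\cdots$.

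The network is *admissible* if, for some $\alpha>0$, the eigenvalues of every $L(t)$ on $\mathbf 1^\perp$ lie in $[\alpha,\beta]$. It *reaches consensus* if the disagreement $(I-\mathbf 1\mathbf 1^\top/N)x(t)$ tends to zero for every solution. It has *constant dwell-time* if $t_k=kT_D$, where a graph may be repeated. It has *minimum dwell-time* if $t_{k+1}-t_k\ge T_D$.

The *margin* of a class of switching signals and delays is the supremum of $\beta h$ for which all its admissible networks, of all sizes, reach consensus. We put $T=T_D/h$. In all proofs, time is scaled so that $h=1$.

**Proposition 1** (Jentzsch; see Schaefer, 1974, Chapter V). *Let $k$ be a measurable kernel on $[0,T]^2$, bounded above and below by positive constants. The spectral radius $r(k)$ of its integral operator is a simple positive eigenvalue. It is the only eigenvalue with a positive eigenfunction.*

Since $r$ is monotone and homogeneous, it is continuous under uniform convergence of such kernels. For $0<T\le1$, define

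$$
\nu(\sigma,s)=\Big\lceil\frac{1+s-\sigma}{T}\Big\rceil,\qquad a(T)=\frac1{r(\nu-\frac12)}. \tag{2}
$$

Note that $\nu\ge1$ on $(0,T)^2$. If $k=A$ for $s\le\sigma$ and $k=B>A$ for $s>\sigma$, then $(A/B)^{\sigma/T}$ is an eigenfunction, and

$$
\frac1{r(k)}=\frac{\ln(B/A)}{T(B-A)}. \tag{3}
$$

Consequently,

$$
a(1/m)=m\ln\frac{2m+1}{2m-1},\qquad m=1,2,\dots \tag{4}
$$

Write $a=a(T)$. Let $\psi$ be the positive eigenfunction in (2), normalized to mean one and extended $T$-periodically. Set

$$
Y(t)=\int_{-t}^0\psi,\qquad J=Y(1-T),\qquad \varepsilon_0(t)=\int_0^t(\psi-1).
$$

The integer $\nu(\sigma,s)$ counts the $j\ge0$ with $s-jT>\sigma-1$. The eigenvalue equation therefore reads

$$
\psi(\sigma)=a\big(Y(1-\sigma)+T/2\big),\qquad 0<\sigma<T. \tag{5}
$$

Let $\bar\varepsilon$ be the mean of the periodic function $\varepsilon_0$. Substituting $Y(t)=t-\varepsilon_0(-t)$ in (5) and averaging gives

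$$
\bar\varepsilon=1-\frac1a,\qquad
\dot\varepsilon_0(\sigma)=a\Big(\frac T2-\sigma-\varepsilon_0(\sigma-1)+\bar\varepsilon\Big). \tag{6}
$$

**Proposition 2.** *For $0<T\le1$, we have $1<a\le6/5$ and*

$$
J/\sup\psi\ \ge\ 1/a-T-J .
$$

*Moreover, $a=1+T^2/12+O(T^3)$ as $T\to0$.*

*Proof:* By (5), $\psi$ decreases on $(0,T)$ from $a(J+3T/2)$ to $a(J+T/2)$, and $-\ddot\varepsilon_0=a\psi(\cdot-1)$ there. Hence

$$
0<\bar\varepsilon=\frac aT\int_0^T\frac{s(T-s)}2\,\psi(s-1)\,ds\le\frac{aT^2}8 .
$$

Since $aT/2\le\inf\psi\le1$, we get $\bar\varepsilon\le1/4$ and $a\le4/3$. This in turn gives $\bar\varepsilon\le1/6$ and $a\le6/5$. The expansion follows from $|\psi-1|\le aT$.

It remains to treat the case $\xi:=1/a-T-J>0$. Then $a(T+J)<1$, so $\sup\psi\le3/2$, $\bar\varepsilon\le1/8$ and $a\le8/7$. Concavity gives $\varepsilon_0\le2\bar\varepsilon$. Since $\varepsilon_0(-1)=1-T-J=\xi+\bar\varepsilon$, it follows that $\xi\le\bar\varepsilon$. Thus $a\xi\le1/7$ and $\inf\psi\ge(1-a\xi)/2\ge3/7$. Therefore

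$$
J\ge\tfrac37(1-T)\ge\tfrac37(J+2\xi),
$$

which gives $J\ge\frac32\xi\ge\xi\sup\psi$. $\square$

### 2.2 The exact margin

**Theorem 1.** *Let $0<T\le1$ and $\beta h>a(T)$. There is an admissible network with constant dwell-time $T_D$ and $d\equiv h$ that has a solution with unbounded disagreement.*

*Proof:* Label the agents by $\mathbb Z_N$, with $N\ge3$, and put $\gamma=\pi/N$. On $[kT,(k+1)T)$, join agent $i$ to agent $k-i$ with weight $b/2$. An agent paired with itself is idle. The Laplacian $L_k$ has eigenvalues $0$ and $b$. The vectors $n_k$ with entries $\sin((2i-k)\gamma)$ satisfy

$$
L_kn_j=b\cos((k-j)\gamma)\,n_k .
$$

For $0<z<1$ and a bounded function $\chi>0$ on $[0,T)$, define

$$
f(kT+\sigma)=z^{-k}\chi(\sigma)\,n_k\quad(k\in\mathbb Z),\qquad x(t)=-\int_{-\infty}^tf .
$$

Then

$$
L_kx(kT+\sigma-1)=b\,z^{-k}n_k\int_0^T\kappa_{\nu(\sigma,s)}\,\chi(s)\,ds,
\qquad \kappa_\nu=-\sum_{j\ge\nu}z^j\cos j\gamma .
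$$

Summing the geometric series gives

$$
\lim_{z\to1}\kappa_\nu=\frac{\sin((\nu-\frac12)\gamma)}{2\sin(\gamma/2)}, \tag{7}
$$

which tends to $\nu-\frac12$ as $N\to\infty$. The function $\nu$ takes finitely many values. We can therefore choose $N$, and then $z$, so that the kernel $\kappa_\nu$ is positive and $b:=1/r(\kappa_\nu)<\beta$. Let $\chi$ be its positive eigenfunction. Then $x$ solves (1), and $x(t+2NT)=z^{-2N}x(t)$.

To make the graphs connected, add $\alpha(I-\mathbf 1\mathbf 1^\top/N)$ to each $L_k$, with $0<\alpha<\beta-b$. The monodromy operator over a period longer than the delay is compact and norm-continuous in $\alpha$. It thus keeps an eigenvalue outside the unit disc for small $\alpha$. The average of the agents is constant, so the resulting unbounded solution has unbounded disagreement. $\square$

**Theorem 2.** *Let $0<T\le1$ and $\beta h<a(T)$. Every admissible network with constant dwell-time $T_D$ and $d\equiv h$ reaches consensus. The margin of this class is therefore exactly $a(T)$.*

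*Proof:* At the switching instants $t\ge1$, we use the functional

$$
V(x_t)=|x(t)|^2+\int_{-1}^0\frac{Y(1+\theta)}{\psi(\theta)}\,|\dot x(t+\theta)|^2\,d\theta . \tag{8}
$$

Put $W(\sigma)=Y(1+\sigma-T)/\psi(\sigma)$. We claim that the scalar equation $\dot x=-bx(\cdot-1)$, with $0\le b\le a$, satisfies

$$
V(x_T)-V(x_0)\le-b(a-b)\int_0^TW(\sigma)\,x(\sigma-1)^2\,d\sigma . \tag{9}
$$

As $T\le1$, the history $x_T$ is affine in $b$. Hence $V(x_T)$ is a quadratic polynomial in $b$, whose leading coefficient is at least the integral in (9). It suffices to prove (9) for $b=0$ and $b=a$.

Let $f=-\dot x$, $F=\int_0^Tf$, $q=x(T-1)$, $g(s)=f(s-1)$ and $g_*(s)=\psi(s-1)$. Using $Y(t+T)=Y(t)+T$, we find

$$
V(x_T)-V(x_0)=-2qF+F^2+\int_{T-1}^0\Big(2fF-\frac{Tf^2}\psi\Big)+\int_0^TWf^2-\int_0^T\frac{Yg^2}{g_*}.
$$

For $b=0$, we have $f=0$ on $[0,T]$, and this expression is nonpositive.

For $b=a$, we have $f(\sigma)=a(q+\int_\sigma^Tg)$ on $[0,T]$. Since $2fF-Tf^2/\psi\le\psi F^2/T$, the difference is at most the quadratic form

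$$
\mathcal Q(q,g)=-2qF+\frac{T+J}TF^2+\int_0^TWf^2-\int_0^T\frac{Yg^2}{g_*}.
$$

Let $q_*=J+T/2$. At $(q_*,g_*)$, equation (5) gives $f=\psi$ and $F=T$. Half the differential of $\mathcal Q$ at this point is

$$
-T\,\delta q+\int_0^T\Big(\frac T2+Y(1+\sigma-T)\Big)\delta f(\sigma)\,d\sigma-\int_0^TY\,\delta g .
$$

By (5), the bracket equals $\psi(T-\sigma)/a=\dot Y(\sigma)/a$. Integration by parts, with $Y(0)=0$ and $Y(T)=T$, shows that the differential vanishes.

Apart from its terms in $q^2$ and $g(s)^2$, the form $\mathcal Q$ consists of $2q\int k_1g+\iint k_2(s,s')g(s)g(s')$. Here $k_2\ge0$ is symmetric, and Proposition 2 gives

$$
k_1(s)=a^2\int_0^s\big(W+T+J-1/a\big)\ge0 .
$$

Write $q=q_*v_0$ and $g=g_*v$. Stationarity determines the diagonal terms and yields

$$
\mathcal Q=-q_*\int k_1g_*\,(v-v_0)^2-\frac12\iint k_2(s,s')\,g_*(s)g_*(s')\,\big(v(s)-v(s')\big)^2\le0 .
$$

This proves (9).

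The functional (8) is invariant under orthogonal changes of coordinates. We may thus diagonalize each Laplacian separately and sum (9) over its eigenvalues. For the disagreement $y$, we obtain

$$
\sum_k\int_0^TW(\sigma)\,|y(kT+\sigma-1)|^2\,d\sigma<\infty .
$$

If $T<1$, then $\inf W>0$, and so $y\in\mathcal L_2$.

If $T=1$, then $W(\sigma)\ge\sigma/C$. Since $|\dot y(t)|\le\beta|y(t-1)|$, the sum $\sum_k\int_0^1\sigma\,(|y|^2+|\dot y|^2)(k+\sigma)\,d\sigma$ is finite. The estimate $|v(s)-v(s')|^2\le|\ln(s/s')|\int_0^1\sigma|\dot v|^2$ implies $\int_0^1|v|^2\le C\int_0^1\sigma(|v|^2+|\dot v|^2)$. So again $y\in\mathcal L_2$.

In both cases $\dot y\in\mathcal L_2$ as well, and hence $y\to0$. $\square$

### 2.3 The limit of termwise jump conditions

Consider the scalar LPV system $\dot x(t)=-\rho(t)x(t-h)$, with $\rho\in[\alpha,\beta]$, and functionals of the form

$$
V(\tau,\rho,x_t)=P(\tau,\rho)x(t)^2+\int_{-h}^0\big[Q(\tau,\rho,\theta)x(t+\theta)^2+R(\tau,\rho,\theta)\dot x(t+\theta)^2\big]d\theta .
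$$

The weights are bounded, nonnegative, measurable in $\theta$ and continuous in $\rho$, and $P>0$. We call $V$ a *termwise certificate* if two conditions hold:

- Each weight at $(0,\eta)$ is at most the same weight at $(T_D,\rho)$, for all $\rho,\eta,\theta$.
- For every constant $\rho$ and every initial function with square-integrable derivative, $V(T_D,\rho,x_{T_D})\le V(0,\rho,x_0)$.

For $d\equiv h$, the functional and jump conditions in Theorem 1 of Zakwan and Ahmed (2020) have this form. The definition places no restriction on how the decrease is established.

**Corollary 1.** *Let $0<T\le1$. A termwise certificate exists for every $\alpha\in(0,\beta)$ if and only if $\beta h\le a(T)$.*

*Proof:* Sufficiency follows from (8) and (9). Conversely, replace each weight by its supremum over $\eta$ at $\tau=0$. This gives a functional $\hat V$, independent of the parameter, with

$$
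\hat V(x_{T_D})\le V(T_D,\rho,x_{T_D})\le V(0,\rho,x_0)\le\hat V(x_0).
$$

The sum of $\hat V$ over the coordinates of the disagreement is orthogonally invariant. It therefore bounds the disagreement at the switching instants of every network with constant dwell-time and nonzero spectrum in $[\alpha,\beta]$.

Suppose $\beta h>a(T)$. In the proof of Theorem 1, the growing solution has $x(T)\ne x(0)$. The same network, perturbed by a small $\alpha$, still has a growing Floquet solution. This solution cannot vanish at all switching instants. Indeed, if it did, $\dot x$ would have zero mean on each dwell interval, where also $|\ddot x(t)|\le\beta|\dot x(t-1)|$. Then $\sup_{t\le0}|\dot x|\le\frac{\beta T}2\sup_{t\le0}|\dot x|$. Since we may reduce $\beta$ below $2$, this forces $x=0$. The disagreement is thus unbounded at the switching instants, a contradiction. $\square$

**Remark 1.** The scalar system itself is asymptotically stable under arbitrary switching whenever $\beta h<3/2$. Since $a(T)\le6/5$, termwise jump conditions are conservative for every $T_D\le h$. They implicitly certify all non-commuting networks as well.

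## 3. Stability analysis under minimum dwell-time and time-varying delay

We now show that, for small $T$, neither irregular switching nor variation of the delay lowers the margin.

**Theorem 3.** *There is an absolute constant $T_0\in(0,1]$ with the following property. If $0<T\le T_0$ and $\beta h<a(T)$, then every admissible network with minimum dwell-time $T_D$ reaches consensus, for every measurable delay with values in $[0,h]$. The margin of this class is therefore exactly $a(T)$.*

Throughout this section, $T$ is small. A *grid* is a sequence $(t_k)_{k\in\mathbb Z}$ with steps $T_k=t_{k+1}-t_k\in[T,2T]$ and cells $I_k=[t_k,t_{k+1})$. Let $\Pi$ denote averaging on each cell, and define

$$
Sg=g(\cdot-1),\qquad Gg(t)=\int_{t_k}^t(g-\Pi g)\quad(t\in I_k).
$$

The kernel of $G$ is bounded by one and links only points of the same cell. Its absolute row and column integrals are thus at most $2T$. On each cell, $G^*g$ has zero mean and derivative $-g$. Hence $GG^*\dot v=-Gv$ for Lipschitz $v$, and

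$$
\omega:=GG^*1=(t-t_k)(t_{k+1}-t)/2\quad\text{on }I_k .
$$

Let $\varepsilon$ be the unique bounded solution of

$$
\varepsilon=a\omega-aGS\varepsilon . \tag{10}
$$

Then $|\varepsilon|\le CT^2$. Objects of the uniform grid $T\mathbb Z$ carry the subscript $0$. This agrees with our earlier notation, since $\varepsilon_0$ solves (10) by (6). Equation (6) also gives $|\dot\varepsilon_0|\le(\frac12+CT)T$.

For a compactly supported vector function $\varphi$, equal to $\varphi_k$ on $I_k$, put

$$
\mathcal D=\frac12\iint_{0<t-s<1}|\varphi(t)-\varphi(s)|^2\,ds\,dt .
$$

Let $\pi$ be a positive measure on $\{|t-s|\le R\}$, with $R\ge1$, whose marginals are at most $B$ times Lebesgue measure. Then

$$
\int|\varphi(t)-\varphi(s)|^2\,d\pi\le CBR^2\,\mathcal D . \tag{11}
$$

To see this, average $\varphi$ on the intervals $[n/2,(n+1)/2)$. By Jensen's inequality, the squared $\mathcal L_2$ error of this approximation is at most $C\mathcal D$. So is the sum of the squared differences of consecutive averages. Joining $s$ to $t$ through at most $2R+1$ such differences gives (11).

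We combine (11) with the elementary inequality

$$
\big||u|^2-|v|^2\big|\le\eta|v|^2+2\eta^{-1}|u-v|^2,\qquad 0<\eta\le1 . \tag{12}
$$

The next result says that the uniform grid is the worst one, up to a small multiple of $\mathcal D$.

**Proposition 3.** *For small $T$, every grid and every such $\varphi$ satisfy*

$$
\int(S\varepsilon-\bar\varepsilon)\,|\varphi|^2\ge-C\sqrt T\,\mathcal D .
$$

*Proof:* Let $\vartheta$ be piecewise linear with $\vartheta(t_k)=kT$. The function $\zeta=1-\dot\vartheta$ equals $\zeta_k=1-T/T_k\in[0,\frac12]$ on $I_k$, and

$$
\vartheta(t-1)=\vartheta(t)-1+\int_{t-1}^t\zeta .
$$

Define

$$
p_k=\sup_{I_k}|\varepsilon-\varepsilon_0\circ\vartheta|,\qquad
q_k=\sup_{I_k}|S\varepsilon-(S\varepsilon_0)\circ\vartheta|,\qquad
\ell_k=\int_{t_k-1}^{t_{k+1}}\zeta .
$$

Both $p_k$ and $q_k$ are at most $CT^2$. For a sequence $b$, write $[b]=\sum_kb_kT_k|\varphi_k|^2$. Let $\hat b_k$ be the sum of $b_j$ over the cells $I_j$ that meet $I_k-1$. For $b\ge0$, inequalities (11) and (12), with $\eta=1/6$, give

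$$
[\hat b]\le C[b]+C(\sup b)\,\mathcal D,\qquad
[\ell]\le\tfrac76(1+4T)[\zeta]+C\mathcal D . \tag{13}
$$

Put $\lambda=T_k/T\in[1+\zeta_k,1+2\zeta_k]$. Rescaling (10) on $I_k$ gives

$$
\varepsilon-\varepsilon_0\circ\vartheta
=a(\lambda^2-1)\,\omega_0\circ\vartheta-a(\lambda-1)(G_0S\varepsilon_0)\circ\vartheta-aG\big(S\varepsilon-(S\varepsilon_0)\circ\vartheta\big).
$$

The first term has mean at least $aT^2\zeta_k/6$. The second is $O(T^3\zeta_k)$. The mean of the third is at most $aT_kq_k/4$ in modulus, because $|G^*1|$ has mean $T_k/4$. With $m_k=\Pi\varepsilon|_{I_k}-\bar\varepsilon$, we obtain

$$
m_k\ge a\Big(\frac{T^2}6\zeta_k-\frac T4q_k\Big)-CT^3\zeta_k,\qquad |m_k|\le p_k\le CT^2\zeta_k+CTq_k .
$$

The bound on $\dot\varepsilon_0$ gives $q_k\le\hat p_k+(\frac12+CT)T\ell_k$. Using (13) and absorbing the term $CT[q]$, we get

$$
[q]\le(\tfrac7{12}+CT)T[\zeta]+CT\mathcal D,\qquad [p]\le CT^2([\zeta]+\mathcal D).
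$$

Since $\frac16-\frac7{48}=\frac1{48}$, it follows that

$$
[m]\ge(\tfrac1{48}-CT)T^2[\zeta]-CT^2\mathcal D .
$$

It remains to account for the shift $S$. Summation by parts gives

$$
\int(S\varepsilon-\bar\varepsilon)|\varphi|^2=\sum_km_k\int_{I_k}|\varphi(t+1)|^2dt+\sum_kc_k\big(|\varphi_{k-1}|^2-|\varphi_k|^2\big),
$$

where $c_k=(G\varepsilon)(t_k-1)-(G_0\varepsilon_0)(-1)$. The function $G_0\varepsilon_0$ is $T$-periodic, with derivative $O(T^2)$. Rescaling as above gives

$$
|c_k|\le CT^3,\qquad |c_k|\le C\big(T\hat p_k+T^3\hat\zeta_k+T^2\ell_k\big).
$$

Hence $[|c|]\le CT^2([\zeta]+\mathcal D)$. By (11) and (12), the integral differs from $[m]$ by at most

$$
\eta[p]+\eta T^{-1}[|c|]+C\eta^{-1}T^2\mathcal D .
$$

For $\eta=T^{3/2}$, this is at most $CT^{5/2}[\zeta]+C\sqrt T\,\mathcal D$. The term in $[\zeta]$ is absorbed by the lower bound on $[m]$. $\square$

*Proof of Theorem 3:* Subdivide long dwell intervals, and add negative instants, to obtain a grid. Fix a solution and an instant $t_K>1$. Set $L=0$ outside $[0,t_K)$ and $d=1$ for $t<0$. Replace $x$ by $x(0)$ for $t<0$ and by $x(t_K)$ for $t>t_K$.

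Let $f=-\dot x$, $\varphi=\Pi f$ and $M=L/a$, so that $0\preceq M\preceq I$. Then

$$
f=aMy,\qquad y=Sx-u+w,\qquad u=Uf,\qquad Ug(t)=\int_{t-1}^{t-d(t)}g .
$$

The term $w$ accounts for the change of initial function. It is bounded, supported in $[0,1]$, and independent of $K$.

*Step 1: energy balance.* The piecewise linear interpolant of $x$ is $\bar x=x+Gf$, and its derivative is $-\varphi$. Hence

$$
\mathcal F:=\tfrac12\big(|x(0)|^2-|x(t_K)|^2\big)=\langle\varphi,\bar x\rangle=\langle\varphi,S\bar x\rangle-\|\varphi\|^2+\mathcal D .
$$

Put $\mathcal E=\langle\varphi,(I-M)\varphi\rangle$. Since $\varphi=aM\Pi y$ and $M(I-M)^2\succeq0$, we have $\langle\varphi,y\rangle\ge(\|\varphi\|^2+\mathcal E)/a$. By (6),

$$
\mathcal F\ge-\bar\varepsilon\|\varphi\|^2+\mathcal E/a+\mathcal D+\langle\varphi,u-w\rangle+\langle\varphi,SGf\rangle . \tag{14}
$$

Let $\mathcal A=aMG^*S$. From $(I-\Pi)Sx=G^*Sf$, we get $f=\varphi+f^0+f^1$, where

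$$
f^0=\sum_{n\ge1}\mathcal A^n\varphi,\qquad f^1=-\sum_{n\ge0}\mathcal A^naM(I-\Pi)(u-w).
$$

Both functions have zero mean on every cell. The kernel of $\mathcal A^n$ has range at most $2n$, and absolute row and column integrals at most $(2aT)^n$.

*Step 2: variation of the delay.* Let $\Omega=\{(t,s):t-1<s<t-d(t)\}$, and put

$$
\mathcal U=\iint_\Omega\big(|\varphi(t)|^2+|\varphi(s)|^2\big),\qquad \mathcal Z=\mathcal U+\mathcal D+\|w\|^2+\int|\varphi||w| .
$$

On $\Omega$, the integrands of $\mathcal D$ and $\langle\varphi,U\varphi\rangle$ add up to half that of $\mathcal U$. Hence

$$
\mathcal D+\langle\varphi,U\varphi\rangle\ge\tfrac14(\mathcal U+\mathcal D).
$$

Write $\|Ug\|_*^2=\int|Ug|^2/(1-d)$, with $0/0=0$. By the Cauchy–Schwarz inequality,

$$
\|Ug\|^2\le\|Ug\|_*^2\le\iint_\Omega|g(s)|^2,\qquad \int|\varphi||Ug|\le\sqrt{\mathcal U}\,\|Ug\|_* .
$$

In particular, $\|U\varphi\|_*^2\le\mathcal U$. In the series for $f^0(s)$, compare each value of $\varphi$ with $\varphi(s)$ and use (11). This gives $\|Uf^0\|_*^2\le CT^2(\mathcal U+\mathcal D)$.

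For $f^1$ there are two cases. If $1-d(t)\le\sqrt T$, then

$$
\frac{|Uf^1(t)|^2}{1-d(t)}\le\int_{t-1}^{t-1+\sqrt T}|f^1|^2 .
$$

Otherwise, only two incomplete cells contribute to $Uf^1(t)$, and the same quotient is at most $4\sqrt T\int_{t-1}^t|f^1|^2$. Thus

$$
\|Uf^1\|_*^2\le5\sqrt T\,\|f^1\|^2\le C\sqrt T\big(\|u\|^2+\|w\|^2\big).
$$

For small $T$, these bounds imply $\|u\|_*^2\le C\mathcal Z$ and $|\langle\varphi,u-U\varphi\rangle|\le CT^{1/4}\mathcal Z$. The kernel bounds and (11) also give

$$
|\langle\varphi,SGf^1\rangle|\le CT\Big(\int|\varphi||u-w|+\sqrt{\mathcal D}\,\|u-w\|\Big)\le CT\mathcal Z .
$$

Altogether,

$$
\mathcal D+\langle\varphi,u\rangle+\langle\varphi,SGf^1\rangle\ge\tfrac14(\mathcal U+\mathcal D)-CT^{1/4}\mathcal Z . \tag{15}
$$

*Step 3: removal of the matrices.* The term $\langle\varphi,SG\mathcal A^n\varphi\rangle$ is the integral of $v_0^\top M_1\cdots M_nv_{n+1}$, where $v_i=\varphi(s_i)$ and $M_i=M(s_i)$, against the scalar density

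$$
\pi_n=a^n\,G(s_0-1,s_1)\prod_{i=1}^nG^*(s_i,s_{i+1}+1).
$$

Every one-dimensional marginal of $|\pi_n|$ is at most $(2aT)^{n+1}$. On its support, $|s_i-s_{i+1}|\le2$. Put $B_i=I-M_i$ and

$$
\Delta=\sum_{i=0}^n|v_{i+1}-v_i|^2+\sum_{i=1}^nv_i^\top B_iv_i .
$$

Then $|v_0-v_{n+1}|^2$ and all the numbers $|B_i^{1/2}v_j|^2$ are at most $(n+2)\Delta$. The identity

$$
M_1\cdots M_n=I-\sum_iB_i+\sum_{i<j}B_iM_{i+1}\cdots M_{j-1}B_j
$$

therefore gives

$$
\big|v_0^\top M_1\cdots M_nv_{n+1}-\tfrac12\big(|v_0|^2+|v_{n+1}|^2\big)\big|\le Cn^3\Delta .
$$

After integration and summation over $n\ge1$, these errors total at most $CT^2(\mathcal D+\mathcal E)$, by (11).

The first marginals of the $\pi_n$ sum to $SGg$, where $g=\sum_{n\ge1}(aG^*S)^n1$. The function $g$ is the derivative of $Gg$ and satisfies $g=aG^*1+aG^*Sg$. Applying $G$ shows that $Gg$ solves (10). So these marginals sum to $S\varepsilon$.

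The last marginals sum to $S^*\varepsilon^\dagger$, where $\varepsilon^\dagger=a\omega+aGS^*\varepsilon^\dagger$. Time reversal exchanges $S$ and $S^*$, changes the sign of $G$, and preserves $\mathcal D$. It thus turns this equation into (10) for the reflected grid. Applying Proposition 3 twice, we obtain

$$
\langle\varphi,SGf^0\rangle\ge\bar\varepsilon\|\varphi\|^2-C\sqrt T\,(\mathcal D+\mathcal E). \tag{16}
$$

*Step 4: conclusion.* Insert (15) and (16) into (14), noting that $G\varphi=0$. The terms in $\bar\varepsilon$ cancel. For $T$ below an absolute constant,

$$
\tfrac12|x(0)|^2\ge\mathcal F\ge\tfrac18(\mathcal E+\mathcal U+\mathcal D)-C\Big(\|w\|^2+\int|\varphi||w|\Big).
$$

The last bracket does not depend on $K$, and $\mathcal E\ge(1-\beta/a)\|\varphi\|^2$. Hence $\|f\|\le C(\|\varphi\|+\|u\|+\|w\|)$ is bounded uniformly in $K$. The original solution thus has $\dot x\in\mathcal L_2$. For $t\ge1$,

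$$
L(t)x(t)=-\dot x(t)+L(t)\int_{t-d(t)}^t\dot x ,
$$

which is square integrable. The disagreement and its derivative are therefore in $\mathcal L_2$, so the disagreement tends to zero. Theorem 1 shows that the margin is no larger than $a(T)$. $\square$

**Remark 2.** The network of Theorem 1 has constant delay. For $T\le T_0$, the margin is therefore also $a(T)$ on the delay class $\dot d\le\mu$ of Zakwan and Ahmed (2020), for every $\mu\in[0,1)$. Knowledge of the rate bound brings no improvement in this range.

**Remark 3.** The standard functional $|x|^2+\int_{-h}^0\int_{t+\theta}^t|\dot x|^2$ has derivative at most $2(h-1/\beta)|\dot x|^2$. Hence, for every $T\le1$, the margin under minimum dwell-time and time-varying delay lies in $[1,a(T)]$.

## 4. Illustrations

The first example shows that small networks already violate the commuting bound. The second makes the optimal functional explicit. The third converts the margin into a required dwell-time.

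### 4.1 Example 1: Illustration of Theorem 1

Let $T=1/m$ and $N>2m$. By (3), (7) and the proof of Theorem 1, a divergent admissible network of $N$ agents exists whenever

$$
\beta h>\frac m{\cos(m\pi/N)}\,\ln\frac{\sin\big((m+\frac12)\pi/N\big)}{\sin\big((m-\frac12)\pi/N\big)} .
$$

For three agents and $T_D=h$, the pairing activates the edges of a triangle in turn, and the threshold is $2\ln2\approx1.386$. For six agents and $T_D=h/2$, it is $4\ln\frac{1+\sqrt3}2\approx1.248$. These are the network size and the ratio $T_D/h$ in the consensus example of Zakwan and Ahmed (2020), although their agents are of second order. Both thresholds are below $3/2$.

### 4.2 Example 2: Illustration of Theorem 2

For constant dwell-time and constant delay, (4) gives the following margins.

| $T_D/h$ | $1$ | $1/2$ | $1/3$ | $1/20$ |
|---|---|---|---|---|
| Exact margin | $\ln3$ | $2\ln\frac53$ | $3\ln\frac75$ | $20\ln\frac{41}{39}$ |
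| Approximate value | $1.0986$ | $1.0217$ | $1.0094$ | $1.0002$ |

For $T_D=h=1$, the functional (8) becomes

$$
V(x_t)=|x(t)|^2+\frac1{3\ln3}\int_0^13^s(3^s-1)\,|\dot x(t-1+s)|^2\,ds .
$$

### 4.3 Example 3: Illustration of Theorem 3

Let $\beta h=1+\delta$. By Theorem 3 and Proposition 2, the infimum of the minimum dwell-times that ensure consensus for all admissible networks and all delays in $[0,h]$ is

$$
(1+o(1))\sqrt{12\,\delta}\;h\qquad\text{as }\delta\downarrow0 .
$$

Commuting networks need no dwell-time at all for $\delta<1/2$.

## 5. Concluding Remarks

The margin of delayed integrator consensus over undirected switching networks has been computed for constant delay and constant dwell-time $T_D\le h$. The same value is the limit of termwise certificates for the scalar LPV system. For sufficiently small $T_D/h$, it is also the margin under minimum dwell-time and time-varying delay.

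Several questions remain. The constant $T_0$ has not been evaluated, and for $T_0<T\le1$ the minimum dwell-time margin is only enclosed in $[1,a(T)]$. For $T_D>h$, the transition over one dwell interval is no longer affine in the eigenvalue, so the proof of Theorem 2 does not apply. Exact margins for a fixed number of agents and for higher-order agents are also left open.
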